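# AMORTIZED CERTIFIED EXPLORATION FOR CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how often a contextual bandit learner must depart from the greedy action of its regression oracle in order to keep a regret guarantee. The recent algorithm MinCE minimizes this exploration subject to a certificate that must hold in every round. We show that the per-round requirement is polynomially wasteful. Our algorithm AmCE (Amortized Certified Exploration) lets the rounds share one regret budget and solves one scalar equation per round. Under the same assumptions, it improves the regret bound of MinCE by replacing the optimal loss with its Bernoulli variance. On simple instances it also reduces the number of nongreedy rounds from $T^{3/4}$ to $\sqrt T\log T$. For any oracle, its exploration is at most $\mathcal O(\log T)$ times an explicit complexity of the true mean losses, when these are bounded away from zero and one. We prove that this complexity is a local minimax lower bound for all learners, and that the logarithmic factor cannot be avoided.

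## 1 INTRODUCTION

Regression-oracle methods for contextual bandits predict the loss of each action and then randomize around the action that looks best (Abe & Long, 1999; Foster & Rakhlin, 2020; Foster & Krishnamurthy, 2021). Each nongreedy draw overrides the model, so one would like such draws to be rare. Anonymous (2026) made this goal precise. That paper calls an allocation *certified* if it satisfies the one-step inequality behind the first-order analysis of FastCB. Its algorithm, MinCE, plays the least certified allocation and keeps regret $\mathcal O(\sqrt{AL_T^*R}+AR)$. Here $A$ is the number of actions, $L_T^*$ is the optimal cumulative loss, and $R$ is the log-loss regret of the oracle.

This minimum is relative to a sufficient condition, and the paper leaves open how much exploration an arbitrary learner needs. The difference matters because regret is a sum. A per-round certificate forces constant exploration whenever the predictions are tied, even if ties are rare. A learner could instead accept extra regret in those rounds and still meet its overall target.

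Our approach is to put a price on exploration. Each round may draw on a common regret budget in proportion to its nongreedy probability, and the price falls as exploration accumulates. This rule spends the budget where it saves the most, without knowing which contexts are still to come.

We prove the following.

1. **A stronger regret bound with less exploration** (Theorem 2). AmCE has regret at most $6\sqrt{A\bar VR}+30AR$, where $\bar V$ bounds the expectation of $\sum_t m_t(1-m_t)$ and $m_t$ is the optimal mean loss. The bound for MinCE is $10\sqrt3\sqrt{A\bar LR}+280AR$, where $\bar L$ bounds the expectation of $\sum_t m_t$. We also bound the number of nongreedy rounds by $\mathcal O(\log T)$ times a complexity $\mathcal N_\rho$ of the true means, up to an additive term.
2. **A matching lower bound for all learners** (Theorem 3). Every mean sequence bounded away from zero and one belongs to a class on which comparable regret requires $\Omega(\mathcal N_\rho)$ nongreedy rounds, up to the same additive term. This holds even for learners that know the class and all future contexts.
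3. **The logarithm is necessary** (Theorem 4). A learner that does not know the future contexts must lose a logarithmic factor on some sequence.
4. **Polynomial separations** (Corollary 5). With accurate predictions and $\sqrt T$ regret, occasional ties cost MinCE $T^{3/4}$ nongreedy rounds and AmCE $\sqrt T\log T$. With margin exponent $\alpha\in(0,1)$, the counts are $T^{1-\alpha/2}$ and $T^{1/(1+\alpha)}\log T$.

## 2 PROBLEM SETTING

There are $A\ge2$ actions, $T\ge2$ rounds, and a class $\mathcal F$ of functions from context–action pairs to $[0,1]$. In round $t$ the learner sees a context $x_t$, draws $a_t$ from a distribution $p_t$, and observes $\ell_t(a_t)\in[0,1]$. Contexts and loss distributions may depend on the past. Let $\mathcal H_t$ contain everything known just before $a_t$ is drawn. Given $\mathcal H_t$, the draw is independent of $\ell_t$. We make the two assumptions of Anonymous (2026).

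**Assumption 1** (Realizability). *Some $f^*\in\mathcal F$ satisfies $\mathbb E[\ell_t(a)\mid\mathcal H_t]=f^*(x_t,a)=:f^*_{t,a}$ for all $t$ and $a$.*

Put $m_t=\min_af^*_{t,a}$ and $v(z)=z(1-z)$, and define

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T(p_t^\top f_t^*-m_t),\qquad L_T^*=\sum_{t=1}^Tm_t,\qquad V_T^*=\sum_{t=1}^Tv(m_t).$$

Thus $V_T^*\le\min\{L_T^*,\,T-L_T^*,\,T/4\}$.

**The oracle and the exploration count.** Before each draw, an oracle outputs predictions $\widehat y_t\in(0,1)^A$. It then receives $(x_t,a_t,\ell_t(a_t))$. Let $\ell_{\log}(u,\ell)=-\ell\log u-(1-\ell)\log(1-u)$.

**Assumption 2** (Log-loss oracle). *For a known $R>0$ and every sequence of examples,*

$$\sum_{t=1}^T\ell_{\log}(\widehat y_{t,a_t},\ell_t(a_t))-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_{\log}(f(x_t,a_t),\ell_t(a_t))\le R.$$

For a finite class, the uniform mixture achieves $R=\log|\mathcal F|$ (Vovk, 1995; Anonymous, 2026, Lemma 9). The greedy action $b_t$ is the first minimizer of $\widehat y_t$. We measure exploration by

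$$N_T=\sum_{t=1}^T\mathbf 1\{a_t\ne b_t\}.$$

Throughout, $\mathrm{KL}(z\|y)$ is the divergence between Bernoulli laws with means $z$ and $y$.

**The guarantee to be improved.** For $\gamma\ge10A$, Theorem 2 of Anonymous (2026) bounds the regret of MinCE by

$$\frac{(5A/\gamma)\,\mathbb EL_T^*+14\gamma R}{1-5A/\gamma}.\tag{1}$$

Theorem 6 of that paper shows that every allocation $p$ certified in its sense, including that of MinCE, satisfies

$$p_a\ge\frac{1-\widehat y_{t,a}}{281}\,q_{t,a},\qquad q_{t,a}:=\frac{\widehat y_{t,b_t}}{A\widehat y_{t,b_t}+\gamma(\widehat y_{t,a}-\widehat y_{t,b_t})}\qquad(a\ne b_t).\tag{2}$$

Here $q_t$ is the FastCB allocation. We use (1) and (2) only for comparison.

## 3 PROPOSED ALGORITHM: AmCE

AmCE chooses a threshold below the greedy prediction and explores enough to certify that no action is better than this threshold. A lower threshold needs less exploration and concedes more regret.

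**Certifying a threshold.** Fix predictions $y$ with greedy action $b$ and $h=y_b$. For $\theta\in(0,h)$, define

$$u_a(\theta)=\frac{v(\theta)}{\gamma(y_a-\theta)},\qquad e(\theta)=\sum_{a\ne b}u_a(\theta).\tag{3}$$

If action $a$ has probability at least $u_a(\theta)$, then any amount by which its true mean falls below $\theta$ can be charged to the error of the oracle (Lemma 1).

**Pricing exploration.** Given a price $\lambda\ge0$, choose $\theta$ to solve

$$\Psi_\lambda(\theta):=e(\theta)+Au_b(\theta)+\frac{\lambda\,e(\theta)}{h-\theta}=1,\tag{4}$$

and play

$$p_a=u_a(\theta)\quad(a\ne b),\qquad p_b=1-e(\theta).\tag{5}$$

At $\lambda=0$ this is a form of inverse-gap weighting. A positive price lowers the threshold and adds a term of order $\lambda e(\theta)$ to the one-step regret bound. We call $\lambda e(\theta)$ the *debt* of the round.

**Setting the price.** The price is inversely proportional to the exploration done so far. The total debt then grows only with the logarithm of the total exploration.

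> **Algorithm 1** AmCE: Amortized Certified Exploration
>
> **Input:** oracle with bound $R$; parameter $\gamma\ge10A$; horizon $T$.
>
> Set $\rho=\gamma R$, $J=\log_2(1+T)$, $\beta=\rho/(2J)$, and $E_0=0$.
>
> **for** $t=1,\dots,T$:
> 1. Receive $x_t$ and obtain $\widehat y_t$.
> 2. Set $\lambda_t=\beta/(1+E_{t-1})$.
> 3. Solve (4) with $y=\widehat y_t$ and $\lambda=\lambda_t$, and form $p_t$ by (5).
> 4. Draw $a_t\sim p_t$, observe $\ell_t(a_t)$, and update the oracle.
> 5. Set $e_t=1-p_{t,b_t}$ and $E_t=E_{t-1}+e_t$.

Each evaluation of $\Psi_\lambda$ takes $\mathcal O(A)$ time, and no extra oracle calls are made. Appendix C.3 shows that finitely many bisection steps suffice.

## 4 THEORETICAL GUARANTEES

Section 4.1 bounds the regret and exploration of AmCE. Sections 4.2 and 4.3 show that the exploration bound is optimal, and Section 4.4 compares it with MinCE.

### 4.1 A shared budget preserves regret and reduces exploration

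**Lemma 1** (One-step certificate with debt). *Let $\gamma\ge10A$, $\lambda\ge0$, and $y\in(0,1)^A$. Equation (4) has a unique solution $\theta\in(0,h)$. The allocation (5) has $p_b\ge1/2$, and $p_a\le q_a$ for $a\ne b$. For any $f\in[0,1]^A$, write $m=\min_af_a$ and $D=\sum_ap_a\mathrm{KL}(f_a\|y_a)$. Then*

$$\theta-m\le\gamma D,\tag{6}$$

$$p^\top f-m\le\frac{3A}{\gamma}v(m)+\frac73\gamma D+\frac43\lambda e(\theta).\tag{7}$$

The exploration bound is stated in terms of the following quantity.

**Definition 1** (Exploration complexity). Let $f\in(0,1]^A$ have minimum $m$, first attained at $j$. For $\kappa>0$, let $g(f,\kappa)$ be the unique positive solution of

$$g=\kappa m\sum_{a\ne j}\frac1{f_a-m+g}.\tag{8}$$

For a sequence $\mathbf f=(f_1,\dots,f_T)$, put $G(\kappa)=\sum_tg(f_t,\kappa)$. This function increases continuously from $0$ to $\infty$. The *exploration complexity* of $\mathbf f$ at regret level $\rho$ is

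$$\mathcal N_\rho(\mathbf f)=R/\kappa_\rho,\qquad\text{where }G(\kappa_\rho)=\rho.$$

Lemma 9 explains this definition. An environment can hide regret of order $g(f,\kappa)$ in one round while revealing at most $\kappa$ nats per nongreedy draw. At $\kappa_\rho$ the hidden regret adds up to order $\rho$, and collecting $R$ nats then takes $R/\kappa_\rho$ draws.

**Theorem 2** (Regret and exploration guarantee). *Suppose Assumptions 1 and 2 hold, and run AmCE with any $\gamma\ge10A$. Put $\rho=\gamma R$.*

*(i) The regret satisfies*

$$\mathrm{Reg}_T\le\frac{3A}{\gamma}\,\mathbb EV_T^*+3\gamma R.\tag{9}$$

*If $\bar V\ge\mathbb EV_T^*$ and $\gamma=\max\{10A,\sqrt{A\bar V/R}\}$, then*

$$\mathrm{Reg}_T\le6\sqrt{A\bar VR}+30AR.\tag{10}$$

*(ii) Suppose also that $R\ge1$ and that $m_t\ge\eta>0$ for all $t$. Let $G$ be computed from the true means $\mathbf f^*=(f_t^*)_{t\le T}$. Every $\kappa\in(0,\eta/A]$ with $\mathbb E[G(\kappa)^2]\le\rho^2$ gives*

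$$\mathbb EN_T\le10^4\log_2(1+T)\,\frac R\kappa.$$

*In particular, when the contexts are fixed in advance,*

$$\mathbb EN_T\le10^4\log_2(1+T)\,\max\Big\{\mathcal N_\rho(\mathbf f^*),\ \frac{AR}{\eta}\Big\}.\tag{11}$$

Bound (9) is smaller than (1) for every $\gamma$, and the gain can be of higher order. Suppose $m_t=\varepsilon$ in half of the rounds and $m_t=1-\varepsilon$ in the others. The optimal loss and the optimal reward both equal $T/2$, while $V_T^*\le\varepsilon T$.

Bound (11) depends on the true means and holds for every oracle that satisfies Assumption 2. The algorithm does not know $\eta$, $\kappa$, or $\mathcal N_\rho$. Any $\gamma$ at or above the value used in (10) gives regret at most $6\rho$, so varying $\gamma$ traces a tradeoff between regret and exploration.

### 4.2 No learner can explore much less

**Theorem 3** (Necessary exploration at every mean sequence). *Fix $C_0\ge1$ and $d\in(0,1)$. There is $c=c(C_0,d)>0$ with the following property. Let $\rho\ge1$ and $R\ge200\log(AT/d)$, and let $\mathbf f$ be any sequence with entries in $[\eta,1-d]$, where $\eta>0$. Take contexts $x_t=t$ and Bernoulli losses, and put $f^0(t,a)=f_{t,a}$.*

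*There are a class $\mathcal F\ni f^0$ with $\log|\mathcal F|\le R$ and an oracle satisfying Assumption 2 such that every learner with regret at most $C_0\rho$ under each member of $\mathcal F$ has*

$$\mathbb E_{f^0}N_T\ge c\,\mathcal N_\rho(\mathbf f)-\frac{AR}{\eta}.$$

*No member of $\mathcal F$ has larger optimal loss than $f^0$.*

The learner may know $\mathcal F$, the oracle, and the whole context sequence. It may use its observations in any way. By the last sentence of the theorem, the bound also applies to learners whose regret guarantee is only first-order. For fixed $\eta$ and $d$, the additive term in Theorems 2 and 3 is $\mathcal O(AR)$.

### 4.3 The logarithm is the cost of not knowing the future

**Theorem 4** (A logarithmic factor is unavoidable). *Fix $C_0\ge4$. There are $c,C>0$, depending only on $C_0$, such that the following holds. Let $R\ge200\log(2AT)$ and $\chi:=T/(AR)\ge C$. Put $\rho=\sqrt{ATR}$ and $n_0=\lceil\sqrt{T\rho}\,\rceil$. There are a class, an oracle with bound $R$, and realizable environments $\mathsf E_n$ for $n_0\le n\le T$, differing only in their contexts, with these properties.*

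*(i) For each $n$, some algorithm has regret at most $4\rho$ whenever Assumptions 1 and 2 hold, and has $\mathbb EN_T\le17n^2/T$ in $\mathsf E_n$.*

*(ii) Every learner that sees contexts one at a time and has regret at most $C_0\rho$ in all environments realized by this class has $\mathbb EN_T\ge c\,(\log\chi)\,n^2/T$ in some $\mathsf E_n$.*

When $AR\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the factor $\log\chi$ has the same order as the factor in (11).

### 4.4 How much does amortization save?

Consider the means $f_t^*=(\tfrac12,\tfrac12+\delta_t,\dots,\tfrac12+\delta_t)$ with gaps $\delta_t\in[0,1/4]$.

**Corollary 5** (Polynomial separations). *Let $R\ge1$ and $\chi=T/(AR)\ge100$, and put $\gamma=\rho/R$. In each row of Table 1, $\mathcal N_\rho$ has the stated order. With any valid oracle, AmCE has regret at most $4\rho$ and $\mathbb EN_T=\mathcal O(\mathcal N_\rho\log T)$. With exact predictions, MinCE at any parameter in $[10A,\gamma]$ has $\mathbb EN_T$ at least of the order in the last column. The constants depend only on $\alpha$.*

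**Table 1: Number of nongreedy rounds.**

| Gaps | Regret level $\rho$ | $\mathcal N_\rho$ | MinCE |
|---|---|---|---|
| $\delta_t=0$ for $t\le T\chi^{-1/4}$, then $\delta_t=\frac14$ | $\sqrt{ATR}$ | $AR\,\chi^{1/2}$ | $AR\,\chi^{3/4}$ |
| $\delta_t=\frac14(t/T)^{1/\alpha}$, $\ 0<\alpha<1$ | $\sqrt{ATR}$ | $AR\,\chi^{1/(1+\alpha)}$ | $AR\,\chi^{1-\alpha/2}$ |
| $\delta_t=0$ for all $t$ | any $\rho\in[\sqrt{ATR},T]$ | $AR\,T^2/\rho^2$ | $T$ |

The range $[10A,\gamma]$ includes the calibration prescribed for MinCE. The last column follows from (2), so it applies to every rule that satisfies the per-round certificate.

**Scope of the comparison.** Suppose the two algorithms have the same predictions and the same $\gamma$, and all predictions are at most $1-d$. By Lemma 1 and (2), each nongreedy probability of AmCE is then at most $281/d$ times that of MinCE. We do not claim that it is smaller in every round.

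## 5 CONCLUSION

The exploration required by a regret guarantee depends on the whole sequence of means, through the scalar equation $G(\kappa)=\rho$. A self-adjusting price attains this amount up to a logarithmic factor that no online learner can avoid, and it also sharpens the first-order regret bound. Exact constants, and the required exploration when means approach zero or one, remain open.

## REFERENCES

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

Anonymous. Minimum certified exploration for contextual bandits. Submission to ICLR 2027, 2026.

P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 2002.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

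Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In *NeurIPS*, 2020.

D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In *NeurIPS*, 2021.

D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *COLT*, 2021.

A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

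Z. Goldfeld, P. Cuff, and H. H. Permuter. Semantic-security capacity for wiretap channels of type II. *IEEE Transactions on Information Theory*, 2016.

Z. Jia, J. Qian, A. Rakhlin, and C.-Y. Wei. How does variance shape the regret in contextual bandits? In *NeurIPS*, 2024.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In *NeurIPS*, 2018.

H. Lee and M.-h. Oh. Infrequent exploration in linear bandits. In *NeurIPS*, 2025.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 2016.

V. Vovk. A game of prediction with expert advice. In *COLT*, 1995.

M. Yin, H. Qin, and C. Zhang. Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157, 2026.

## A RELATED WORK AND LIMITATIONS

**Reductions to regression.** The question studied here, and the measure of exploration, come from Anonymous (2026). Inverse-gap weighting is due to Abe & Long (1999), and its use with general oracles to Foster & Rakhlin (2020). Foster et al. (2020) study a log-barrier form of this rule, whose normalization by a scalar root is the model for (4). Foster & Krishnamurthy (2021) introduced the log-loss reduction and treat small losses and small rewards by separate rules. Yin et al. (2026) extend their small-loss rate to large action spaces. Our $V_T^*$ is a function of the means. It is not the actual noise variance, for which Jia et al. (2024) prove lower bounds involving the eluder dimension.

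**Exploring rarely.** Greedy play can suffice for linear models with diverse contexts (Kannan et al., 2018; Bastani et al., 2021), and sparse exploration schedules suffice for linear bandits with fixed arms (Lee & Oh, 2025). These results use the structure of a particular class. Theorem 3 concerns the hardest class of a given size around a given mean sequence. Foster & Rakhlin (2020) and Foster et al. (2021) showed that large gaps alone do not make exploration unnecessary for general classes. We quantify the required count for arbitrary gap sequences and regret levels.

**Borrowed techniques.** The price schedule follows the self-confident tuning of Auer et al. (2002). Its logarithmic cost resembles that of one-way trading (El-Yaniv et al., 2001). Comparing regret with information under a prior follows Russo & Van Roy (2016). Lemma 8 uses the energy argument of Garsia (1973). Hiding one alternative among many random ones is a standard lower-bound device (see Chase et al., 2025). The union bound over transcripts in Lemma 10 adapts the strong soft-covering idea of Goldfeld et al. (2016).

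**Limitations.** The lower bounds require $R$ of order at least $\log(AT)$ and means bounded away from one. The term $AR/\eta$ grows when some optimal means are very small. The exploration bound uses Assumption 2 on every path, whereas the regret bound needs it only in expectation. When nongreedy predictions approach one, MinCE obtains a logarithmic saving that (3) does not exploit. We have not optimized the constants or run experiments.

## B CERTIFICATE AND REGRET

*Proof of Lemma 1.* On $(0,h)$, the function

$$\frac1{\gamma u_a(\theta)}=\frac{y_a}{\theta}-\frac{1-y_a}{1-\theta}$$

is positive and strictly decreasing. Hence $\Psi_\lambda$ is continuous and strictly increasing. It tends to $0$ at $0$ and to $\infty$ at $h$, so the root exists and is unique. Write $u_a$ and $e$ for the values at the root.

Equation (4) gives $p_b\ge Au_b$. Since $u_b=\max_au_a$, we have $p_b\ge e$. Thus $p$ is a distribution, $p_b\ge1/2$, and $p_a\ge u_a$ for every $a$. Multiplying (4) by $h-\theta$ yields

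$$h-\theta\ \ge\ p_b(h-\theta)=\frac{Av(\theta)}{\gamma}+\lambda e.\tag{12}$$

For $a\ne b$, it follows that

$$p_a\le\frac{v(\theta)}{Av(\theta)+\gamma(y_a-h)}\le q_a,$$

where the second step uses $v(\theta)\le h$.

*The threshold.* The map $w\mapsto\mathrm{KL}(z\|w)$ is nonnegative and convex, with derivative $(w-z)/v(w)$. Its tangent at $\theta$ gives

$$\mathrm{KL}(z\|y_a)\ge\frac{(\theta-z)(y_a-\theta)}{v(\theta)}.$$

Therefore $\theta-f_a\le\gamma u_a\mathrm{KL}(f_a\|y_a)\le\gamma D$ for every $a$, which proves (6).

*The learner's loss.* Put $\mu=p^\top y$ and $z=p^\top f$. By (3) and (12),

$$\mu-\theta=\sum_ap_a(y_a-\theta)=\frac{(2A-1)v(\theta)}{\gamma}+\lambda e.\tag{13}$$

Let $X$ be Bernoulli with mean $\mu$. The variational formula for KL and the bound $\exp(s)\le1+s+s^2$ for $|s|\le1$ give

$$\frac{z-\mu}{\gamma}-\mathrm{KL}(z\|\mu)\le\log\mathbb E\exp\Big(\frac{X-\mu}{\gamma}\Big)\le\frac{v(\mu)}{\gamma^2}.$$

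Joint convexity gives $\mathrm{KL}(z\|\mu)\le D$, and $v$ is 1-Lipschitz. Hence

$$z-\theta\le P:=\Big(1+\frac1\gamma\Big)(\mu-\theta)+\frac{v(\theta)}\gamma+\gamma D.$$

We have $m-\theta\le z-\theta\le P$ and $\theta-m\le\gamma D\le P$, so $v(\theta)\le v(m)+P$. Since $\gamma\ge10A\ge20$, we also have $(1+1/\gamma)(2A-1)+1\le2.1A$. Substituting (13) gives

$$P\le\frac{2.1A}{\gamma}\big(v(m)+P\big)+1.05\,\lambda e+\gamma D.$$

Because $2.1A/\gamma\le0.21$, this implies

$$P\le\frac{3A}{\gamma}v(m)+\frac43\lambda e+\frac43\gamma D.$$

Finally $z-m\le P+\gamma D$ by (6), which proves (7). □

*Proof of Theorem 2(i).* Define

$$D_t=\sum_ap_{t,a}\mathrm{KL}(f^*_{t,a}\|\widehat y_{t,a}),\qquad Y_t=\ell_{\log}(\widehat y_{t,a_t},\ell_t(a_t))-\ell_{\log}(f^*_{t,a_t},\ell_t(a_t)).$$

Log loss is affine in the outcome, so $\mathbb E[Y_t\mid\mathcal H_t]=D_t$. Write $y,f,\ell$ for the prediction, mean, and loss of the drawn action. The weighted AM–GM inequality gives

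$$\exp(-Y_t)\le\ell\,\frac yf+(1-\ell)\frac{1-y}{1-f}.$$

If $f\in\{0,1\}$, the undefined term has weight zero almost surely and is omitted. Thus

$$\mathbb E[\exp(-Y_t)\mid\mathcal H_t]\le1.\tag{14}$$

In particular, the negative parts of the $Y_t$ are integrable. Since $\sum_tY_t\le R$, all $Y_t$ are integrable and $\mathbb E\sum_tD_t\le R$.

Using $w\le\log_2(1+w)$ for $w\in[0,1]$, the total debt is

$$\sum_t\lambda_te_t=\beta\sum_t\frac{e_t}{1+E_{t-1}}\le\beta\sum_t\log_2\frac{1+E_t}{1+E_{t-1}}\le\beta J=\frac\rho2.$$

Summing (7) with $f=f_t^*$ gives

$$\mathrm{Reg}_T\le\frac{3A}{\gamma}\mathbb EV_T^*+\frac73\rho+\frac23\rho,$$

which is (9). Substituting the stated $\gamma$ gives (10). □

The same proof gives (9) for any nonnegative $\mathcal H_t$-measurable prices whose total debt is at most $\rho/2$.

## C THE EXPLORATION UPPER BOUND

### C.1 Charging one round to the true means

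**Lemma 6** (Properties of $g$). *If $\kappa\le m/A$, then $g(f,\kappa)<m$. For every $\kappa>0$ and $K\ge1$, we have $g(f,K^2\kappa)\ge Kg(f,\kappa)$.*

*Proof.* Equation (8) gives $g^2\le\kappa m(A-1)$, which proves the first claim. With $\Delta_a=f_a-m$, equation (8) reads

$$\kappa m\sum_{a\ne j}\frac1{g(\Delta_a+g)}=1.$$

The left side decreases in $g$. Replacing $(\kappa,g)$ by $(K^2\kappa,Kg)$ does not decrease it, which proves the second claim. □

**Lemma 7** (One-step exploration inequality). *In the setting of Lemma 1, suppose $0<\kappa\le m/A$ and $0<\lambda_0\le\min\{\lambda,\kappa\gamma\}$. Then*

$$\sqrt{\kappa\gamma\lambda_0}\;e\le5g(f,\kappa)+13\gamma D.$$

*Proof.* Let $j$ be the first minimizer of $f$. Put $\Delta_a=f_a-m$, $g=g(f,\kappa)$, and

$$K=\sqrt{\kappa\gamma/\lambda_0}\ge1,\qquad x=\sqrt{\kappa\gamma\lambda_0}\,e=K\lambda_0e=\kappa\gamma e/K.$$

We may assume $x\ge g+\gamma D$, since otherwise the claim holds. Because $u_b$ is the largest of the $u_a$, we have $e\le\sum_{a\ne j}u_a$. Split the actions $a\ne j$ into two groups.

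*Actions with $y_a-\theta\ge(\Delta_a+x)/(5K)$.* Use $v(\theta)\le\theta$, $x\ge g$, and (8). The sum of $u_a$ over this group is at most

$$\frac{5K\theta}{\gamma}\sum_{a\ne j}\frac1{\Delta_a+g}=\frac{5K}{\kappa\gamma}\cdot\frac{\theta g}{m}\le\frac{5K}{\kappa\gamma}(g+\gamma D).$$

The last step uses $\theta\le m+\gamma D$ and $g<m$.

*The remaining actions.* By (12), $y_a-\theta\ge\lambda e\ge x/K$. An action in this group therefore satisfies

$$\frac xK\le y_a-\theta<\frac{\Delta_a+x}{5K}.$$

It follows that $x<\Delta_a/4$ and $y_a-\theta<\Delta_a/4$. Also $\theta-m\le\gamma D\le x<\Delta_a/4$. Hence

$$f_a-y_a=\Delta_a-(y_a-\theta)-(\theta-m)>\Delta_a/2.$$

By (8) and $g\le x$, we have $\kappa m\le g(\Delta_a+g)<5\Delta_a^2/16$. Since $\kappa\le m/2$, this also gives $\kappa<\Delta_a/2$. Thus $\kappa f_a=\kappa m+\kappa\Delta_a<\Delta_a^2$, and

$$\mathrm{KL}(f_a\|y_a)=\int_{y_a}^{f_a}\frac{f_a-w}{v(w)}\,dw\ge\frac{(f_a-y_a)^2}{2f_a}\ge\frac\kappa8.$$

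As $u_a\le p_a$, the sum of $u_a$ over this group is at most $8D/\kappa$.

Adding the two bounds and multiplying by $\kappa\gamma/K$ gives $x\le5(g+\gamma D)+8\gamma D/K$. Since $K\ge1$, the claim follows. □

### C.2 Summing over rounds

**Lemma 8** (Second moment of the prediction error). *The sum $\mathcal D=\sum_tD_t$ satisfies $\|\mathcal D\|_2\le2(R+\sqrt2)$.*

*Proof.* Let $S_t=\sum_{i\le t}Y_i$ and $W=\max_{0\le t\le T}(-S_t)\ge0$. By (14), $\exp(-S_t)$ is a nonnegative supermartingale started at one. Ville's inequality gives $\Pr(W\ge w)\le\exp(-w)$, so $\mathbb EW^2\le2$. By Assumption 2,

$$\mathbb E\Big[\sum_{i\ge t}D_i\ \Big|\ \mathcal H_t\Big]=\mathbb E[S_T-S_{t-1}\mid\mathcal H_t]\le R-S_{t-1}\le R+W.$$

In particular $D_t\le R+W$, so $\|\mathcal D\|_2$ is finite. Since $D_t$ is $\mathcal H_t$-measurable,

$$\mathbb E\mathcal D^2\le2\,\mathbb E\sum_tD_t\sum_{i\ge t}D_i\le2\,\mathbb E[\mathcal D(R+W)]\le2\|\mathcal D\|_2(R+\sqrt2).\qquad\square$$

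*Proof of Theorem 2(ii).* Fix a sample path and put $\lambda_0=\beta/(1+E_T)$, so that $\lambda_0\le\lambda_t$ for all $t$. If $\lambda_0>\kappa\gamma$, then $E_T<\beta/(\kappa\gamma)=R/(2J\kappa)$.

Otherwise Lemma 7 applies in every round. Put $Z=5G(\kappa)+13\gamma\mathcal D$. Summing the lemma and squaring gives

$$E_T-1\le\frac{E_T^2}{1+E_T}\le\frac{Z^2}{\kappa\gamma\beta}.$$

For $R\ge1$, Lemma 8 gives $\|\mathcal D\|_2\le5R$, so $\|Z\|_2\le70\rho$. Combining the two cases, and using $R/\kappa\ge2$, we obtain

$$\mathbb EN_T=\mathbb EE_T\le1+\frac{R}{2J\kappa}+\frac{9800\,JR}{\kappa}\le\frac{10^4JR}{\kappa}.$$

For fixed contexts, take $\kappa=\min\{\kappa_\rho,\eta/A\}$ to get (11). □

### C.3 Finite computation

Run bisection on $(0,h)$ until $\Psi_{\lambda_t/2}(\theta)\le1\le\Psi_{\lambda_t}(\theta)$. The points satisfying this condition form an interval of positive length, so bisection terminates in exact arithmetic. Because $\Psi_\lambda$ is affine in $\lambda$, the returned point solves (4) exactly for some price in $[\lambda_t/2,\lambda_t]$. The total debt is still at most $\rho/2$, so (9) is unchanged. The proof of part (ii) applies with $\beta/2$ in place of $\beta$, which at most doubles its bound.

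## D THE EXPLORATION LOWER BOUNDS

### D.1 Perturbations that preserve the mean

**Lemma 9** (A one-round prior). *Let $f\in(0,1-d]^A$ have minimum $m$, first attained at $j$, and let $0<\kappa\le m/A$. There is a finitely supported random vector $\phi\in(0,1)^A$ with $\mathbb E\phi=f$ and $\phi_j=m$ such that, for every $a$,*

$$\phi_a\le\tfrac54f_a,\qquad\mathbb E\,\mathrm{KL}(\phi_a\|f_a)\le\kappa,\qquad m-\mathbb E\min_i\phi_i\ge\tfrac d5\,g(f,\kappa).$$

*Proof.* Write $g=g(f,\kappa)<m$ and $\Delta_a=f_a-m$. For $a\ne j$, set

$$w_a=\frac{m(\Delta_a+g)}{f_a},\qquad s_a=\Delta_a+w_a,\qquad\pi_a=\frac d5\cdot\frac{\kappa f_a}{(\Delta_a+g)^2}.$$

Then $g\le w_a<m$, $s_a<f_a$, and $s_a\le2(\Delta_a+g)$. By (8), $\sum_a\pi_aw_a=dg/5$. Hence $\sum_a\pi_a\le d/5$.

Draw $I=a$ with probability $\pi_a$, and $I=j$ with the remaining probability. Put $\phi_j=m$ and

$$\phi_a=f_a-s_a\,\frac{\mathbf 1\{I=a\}-\pi_a}{1-\pi_a}\qquad(a\ne j).$$

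The mean of $\phi$ is $f$. When $I=a$, we have $\phi_a=m-w_a>0$, which gives the bound on the minimum. Otherwise $\phi_a\le f_a/(1-d/5)$, which is below both $1$ and $5f_a/4$. Finally, $\mathrm{KL}(z\|y)\le(z-y)^2/v(y)$ gives

$$\mathbb E\,\mathrm{KL}(\phi_a\|f_a)\le\frac{\pi_as_a^2}{(1-\pi_a)f_a\,d}\le\kappa.\qquad\square$$

For $\kappa=0$, we take $\phi=f$ and set $g(f,0)=0$.

### D.2 One class that is hard for every learner

**Lemma 10** (Necessary information). *Let $\mathbf f$ have entries in $(0,1-d]$, with minima $m_t$, and let $R\ge200\log(AT/d)$. Let $B\ge1$ and $\kappa_t\in[0,m_t/A]$ satisfy*

$$\Gamma:=\frac d5\sum_tg(f_t,\kappa_t)\ge32B.$$

*Take $x_t=t$, Bernoulli losses, and $f^0(t,a)=f_{t,a}$. There are a class $\mathcal F\ni f^0$ with $\log|\mathcal F|\le R$ and an oracle with bound $R$ such that every learner with regret at most $B$ under each member of $\mathcal F$ satisfies*

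$$\mathbb E_{f^0}\sum_t\kappa_t\mathbf 1\{a_t\ne b_t\}\ge\frac R{600}.$$

*No member of $\mathcal F$ has larger optimal loss than $f^0$.*

*Proof.* Let $j_t$ be the first minimizer of $f_t$. Let $\nu$ be the law of a table $\phi=(\phi_t)_{t\le T}$ with independent rows given by Lemma 9. Every such table has $\phi_{t,j_t}=m_t$, so its optimal loss is at most that of $f^0$.

*Step 1: the class.* For a transcript $\omega=(a_t,\ell_t)_{t\le T}\in([A]\times\{0,1\})^T$, define

$$\Lambda_\phi(\omega)=\prod_t\Big(\frac{\phi_{t,a_t}}{f_{t,a_t}}\Big)^{\ell_t}\Big(\frac{1-\phi_{t,a_t}}{1-f_{t,a_t}}\Big)^{1-\ell_t},\qquad r_\phi(\omega)=\sum_t\big(\phi_{t,a_t}-\min_a\phi_{t,a}\big).$$

Put $Q=\exp(R/12)$, $M=\lceil\exp(R/3)\rceil$, and

$$Z_\phi=r_\phi\Lambda_\phi\mathbf 1\{\Lambda_\phi\le Q\}\in[0,QT].$$

Draw $\phi^1,\dots,\phi^M$ independently from $\nu$. By Hoeffding's inequality and a union bound, the statement

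$$\frac1M\sum_{i=1}^MZ_{\phi^i}(\omega)\ge\mathbb E_\nu Z_\phi(\omega)-1\qquad\text{for every }\omega\tag{15}$$

fails with probability at most $(2A)^T\exp(-2M/(QT)^2)$. This is less than one, because $M/Q^2\ge\exp(R/6)\ge(AT)^4$. Fix tables satisfying (15), and let $\mathcal F=\{f^0,\phi^1,\dots,\phi^M\}$. This choice does not depend on the learner.

*Step 2: the oracle.* The oracle predicts with $f^0$ until some $\phi^i$ leads $f^0$ in cumulative log loss by more than $\log(4M)$. It then starts the uniform mixture over $\mathcal F$ afresh.

One example increases a lead by at most $\log\max\{5/4,1/d\}\le\log(2/d)$. On every sequence, the regret of the oracle is therefore at most

$$\log(8M/d)+\log(M+1)\le\log(64/d)+2R/3\le R.$$

This also shows $\log|\mathcal F|\le R$. Under $f^0$, each exponentiated lead is a nonnegative martingale with mean one. By Ville's inequality and a union bound, the oracle switches with probability at most $1/4$. If it never switches, then $b_t=j_t$ for all $t$.

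*Step 3: a fresh alternative.* Fix a learner with regret at most $B$ on $\mathcal F$. Together with the oracle, it defines a randomized map from partial transcripts to actions. Let $P_0$ be the law of the transcript under $f^0$. Under any table $\phi$, this law becomes $P_0\Lambda_\phi$. Define the joint law

$$\bar P(\phi,\omega)=\nu(\phi)P_0(\omega)\Lambda_\phi(\omega).$$

Averaging the regret bounds for $\phi^1,\dots,\phi^M$ and applying (15) gives

$$B+1\ge\bar{\mathbb E}\big[r_\phi\mathbf 1\{\Lambda_\phi\le Q\}\big].\tag{16}$$

Under $\bar P$, the row $\phi_t$ is independent of the earlier rows, the earlier transcript, and $a_t$. Since $\mathbb E\phi_t=f_t$, the marginal law of $\omega$ is $P_0$.

The $t$-th term of $r_\phi$ lies in $[0,1]$. Its conditional mean, given the earlier rows and transcript, is at least $d\,g(f_t,\kappa_t)/5$. The bound $\exp(-s)\le1-5s/8$ on $[0,1]$ therefore gives $\bar{\mathbb E}\exp(-r_\phi)\le\exp(-5\Gamma/8)$. By Markov's inequality,

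$$\bar P(r_\phi<\Gamma/2)\le\exp(-\Gamma/8)\le1/8.\tag{17}$$

*Step 4: little exploration reveals little.* Let $I_t=\sum_{i\le t}\kappa_i\mathbf 1\{a_i\ne j_i\}$. Let $\widetilde\Lambda$ be the product of those factors of $\Lambda_\phi$ whose rounds have $I_t\le R/200$. Whether round $t$ is included depends only on $a_1,\dots,a_t$.

Given the past and $a_t$, the logarithm of the $t$-th factor has mean $\mathbb E\,\mathrm{KL}(\phi_{t,a_t}\|f_{t,a_t})\le\kappa_t\mathbf 1\{a_t\ne j_t\}$. The reciprocal of that factor has conditional mean one. Thus

$$\bar{\mathbb E}\log\widetilde\Lambda\le R/200,\qquad\bar{\mathbb E}\,\widetilde\Lambda^{-1}=1.$$

Since $(\log s)_+\le\log s+1/s$ and $R\ge200$,

$$\bar P(\widetilde\Lambda>Q)\le\frac{R/200+1}{R/12}\le\frac18.\tag{18}$$

On the event $I_T\le R/200$, we have $\widetilde\Lambda=\Lambda_\phi$. Combining (16)–(18) gives

$$2B\ge B+1\ge\frac\Gamma2\Big(P_0(I_T\le R/200)-\frac14\Big).$$

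Since $\Gamma\ge32B$, it follows that $P_0(I_T\le R/200)\le3/8$. With probability at least $3/8$ under $P_0$, both $I_T>R/200$ and the oracle never switches. The expectation in the lemma is therefore at least $3R/1600\ge R/600$. □

### D.3 The lower bound at a given mean sequence

*Proof of Theorem 3.* Put $K=160C_0/d$, $\kappa=K^2\kappa_\rho$, and $c=1/(600K^2)$.

If $\kappa>\eta/A$, the claimed lower bound is negative. The singleton class with its exact oracle then suffices.

Otherwise, Lemma 6 gives $(d/5)G(\kappa)\ge(d/5)K\rho=32C_0\rho$. Apply Lemma 10 with $B=C_0\rho$ and $\kappa_t=\kappa$ for all $t$. It yields $\mathbb E_{f^0}N_T\ge R/(600\kappa)=c\,\mathcal N_\rho(\mathbf f)$. □

### D.4 The cost of unknown future contexts

*Proof of Theorem 4.* Let $f_t=(1/2,\dots,1/2)$ and $d=1/2$, so that $g(f_t,\kappa)=\sqrt{\kappa(A-1)/2}$. Put $K=320C_0$ and $H=\sum_{t=n_0}^T1/t$. Set $\kappa_t=0$ for $t<n_0$. For $t\ge n_0$, set

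$$g_t=\frac{K\rho}{Ht},\qquad\kappa_t=\frac{2g_t^2}{A-1}\le\frac{4g_t^2}{A}.$$

We have $\sqrt{T\rho}=T\chi^{-1/4}$. For large enough $C$, it follows that

$$H\ge\log(T/n_0)\ge\tfrac18\log\chi\ge1,\qquad g_t\le K\chi^{-1/4}\le1/\sqrt8.$$

Thus $\kappa_t\le1/(2A)$ and $\Gamma=K\rho/10=32C_0\rho$, so Lemma 10 applies with $B=C_0\rho$.

Add a context $\star$ at which every member of the resulting class equals $(1/2,3/4,\dots,3/4)$. The oracle guarantee in Step 2 is unaffected. Let $\mathsf E_n$ have mean function $f^0$, Bernoulli losses, and contexts $1,\dots,n,\star,\dots,\star$.

*Part (i).* Take $\gamma=\sqrt{AT/R}$, which is at least $10A$ when $C\ge100$. Then $\gamma R=\rho$ and $\gamma\rho=AT$. Use (4) and (5) with price $\lambda=\gamma\rho^2/(An^2)$ in the first $n$ rounds and price zero afterwards.

For $t\le n$, equations (3) and (12) give $e_t\le A/(4\gamma\lambda e_t)$, so $e_t\le n/(2T)$. In every environment, the total debt is therefore at most $\lambda n^2/(2T)=\rho/2$. By Appendix B, the regret is at most $3AT/(4\gamma)+3\rho\le4\rho$.

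In $\mathsf E_n$, each round after $n$ has gaps $1/4$. The greedy action has the largest probability, so $e_t\le1-p_{t,1}$, which is four times the regret of that round. Hence

$$\mathbb EN_T\le\frac{n^2}{2T}+16\rho\le\frac{17n^2}{T}.$$

*Part (ii).* Let $\varepsilon_t=\Pr(a_t\ne b_t)$ in $\mathsf E_T$, and put $U_n=\sum_{t\le n}\varepsilon_t$. The first $n$ rounds have the same law in $\mathsf E_n$ and $\mathsf E_T$, so $\mathbb EN_T\ge U_n$ in $\mathsf E_n$.

Let $\zeta=\max_{n_0\le n\le T}U_nT/n^2$. Summation by parts gives

$$\sum_{t=n_0}^T\frac{\varepsilon_t}{t^2}\le\frac{U_T}{T^2}+\sum_{n=n_0}^{T-1}\frac{2U_n}{n^3}\le\frac{3\zeta H}{T}.$$

By Lemma 10 and $\rho^2=ATR$,

$$\frac R{600}\le\sum_t\kappa_t\varepsilon_t\le\frac{4K^2TR}{H^2}\cdot\frac{3\zeta H}{T}.$$

Thus $\zeta\ge H/(7200K^2)\ge c\log\chi$. □

## E EXPLICIT EXPLORATION RATES

*Proof of Corollary 5.* In all three rows, $\gamma\ge\sqrt{AT/R}\ge10A$. Bound (9) gives regret at most $4\rho$.

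Parametrize $\kappa$ by $\tau^2=\kappa(A-1)/2$. Equation (8) becomes $g_t(\delta_t+g_t)=\tau^2$, so

$$\frac{\tau^2}{\delta_t+\tau}\le g_t\le\frac{\tau^2}{\max\{\delta_t,\tau\}}.\tag{19}$$

If $\tau_\rho$ solves $G=\rho$, then $\mathcal N_\rho=R(A-1)/(2\tau_\rho^2)$. In the first two rows, $\rho=T\chi^{-1/2}$.

*Occasional ties.* By (19),

$$\frac{T\tau^2}{1/4+\tau}\le G\le T\chi^{-1/4}\tau+4T\tau^2.$$

The upper bound is below $\rho$ at $\tau=\chi^{-1/4}/4$. The lower bound exceeds $\rho$ at $\tau=\chi^{-1/4}$. Hence $\tau_\rho=\Theta(\chi^{-1/4})$.

*Margin exponent $\alpha$.* At most $T(4s)^\alpha$ rounds have $\delta_t\le s$. By (19),

$$G\le\tau^2\int_\tau^\infty\frac{T(4s)^\alpha}{s^2}\,ds=\frac{4^\alpha T\tau^{1+\alpha}}{1-\alpha}.$$

Put $\tau_0=\chi^{-1/(2+2\alpha)}$, so that $T\tau_0^{1+\alpha}=\rho$. The display gives $\tau_\rho\ge(1-\alpha)\tau_0/4$.

At $\tau=\tau_0$, each of the first $\lfloor T\tau_0^\alpha\rfloor\ge T\tau_0^\alpha/2$ rounds has $g_t\ge\tau_0/2$. Thus $G\ge\rho/4$ there, and Lemma 6 gives $\tau_\rho\le4\tau_0$.

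*Ties throughout.* Here $G=T\tau$, so $\tau_\rho=\rho/T$.

These three values give the third column of Table 1. In each case $\mathcal N_\rho=\Omega(AR)$, so (11) with $\eta=1/2$ gives $\mathbb EN_T=\mathcal O(\mathcal N_\rho\log T)$.

*MinCE.* Suppose the predictions are exact and the parameter of MinCE is at most $\gamma$. In any round with $\delta_t\le A/\gamma$, we have $q_{t,a}\ge1/(3A)$ and $1-\widehat y_{t,a}\ge1/4$. By (2), the nongreedy probability in that round is at least

$$\frac{A-1}{1124\cdot3A}\ge\frac1{6744}.$$

In the first two rows, $A/\gamma=\chi^{-1/2}$. The number of such rounds in the three rows is therefore at least $\lfloor T\chi^{-1/4}\rfloor$, $\lfloor T\chi^{-\alpha/2}\rfloor$, and $T$, respectively. Since $T=AR\chi$, this gives the last column. □
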